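# Wasserstein Robust Second-Order Stochastic Dominance Constraints Can Require Arbitrarily Large Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Delage write Wasserstein robust second-order dominance constraints as a multistage robust problem and solve it by refining a partition of the thresholds. We ask whether a single finite conic program could describe the feasible portfolios instead. For every $\ell_p$ transport cost with $1<p<\infty$ and every $k\ge2$, we construct long-only instances with a box support, $8k+7$ assets and $8k+8$ observations that have no exact formulation over cones of dimension at most $k$ and semidefinite cones of order at most $k$. In particular, the Euclidean model is not always second-order cone representable. The obstruction survives small changes of the data and the radius. On the same instances, piecewise linear decision rules need $\Omega(\delta^{-1/2+1/(4k+2)})$ cells to certify a portfolio within $\delta$ of a particular feasible one. For the $\ell_1$ and $\ell_\infty$ costs, we give an instance with a spectrahedral support that has no semidefinite formulation of any size.

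## 1. Introduction

A random return $X$ dominates $Y$ in the second order when $\mathbb E[(t-X)^+]\le\mathbb E[(t-Y)^+]$ at every threshold $t$. Peng and Delage [2024] impose this relation under all distributions in a type-1 Wasserstein ball $\mathcal P^1_W(\hat{\mathbb P},\epsilon)$. These distributions live on a compact convex set $\Xi\subset\mathbb R^m$, and the center $\hat{\mathbb P}$ is the empirical distribution of $M$ observations.

We study their portfolio model, with transport cost $\|\cdot\|=\|\cdot\|_p$. Let $\mathcal X$ be the unit simplex and $x_0\in\mathcal X$ a benchmark, and put
$$g(x,\xi,t)=(t-\xi^\top x)^+-(t-\xi^\top x_0)^+,\qquad L(x,t)=\sup_{\mathbb P\in\mathcal P^1_W(\hat{\mathbb P},\epsilon)}\mathbb E_{\mathbb P}[g(x,\xi,t)].$$
The feasible set is
$$\mathcal F=\{x\in\mathcal X:\ L(x,t)\le\phi\ \ \forall t\in\mathbb R\}.$$
The value $\phi=0$ gives exact dominance, and $\phi>0$ gives the relaxation used in their consistency result.

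For $\epsilon>0$, Wasserstein duality [Mohajerin Esfahani and Kuhn 2018; Gao and Kleywegt 2023] gives $L(x,t)=\min_{\lambda\ge0}D(x,t,\lambda)$, where
$$D(x,t,\lambda)=\lambda\epsilon+\mathbb E_{\hat{\mathbb P}}[h(\hat\xi)],\qquad h(\hat\xi)=\max_{\xi\in\Xi}\big\{g(x,\xi,t)-\lambda\|\xi-\hat\xi\|\big\}.\tag{1}$$
This is the multistage reformulation: $\lambda$ is chosen after $t$. Since $g$ is $2$-Lipschitz in $\xi$, one may restrict $\lambda$ to $[0,2]$. Hence $L$ is jointly continuous in $x$, $t$, $\epsilon$ and the atoms and weights of $\hat{\mathbb P}$. It is also convex in $x$.

**Special cases.** On a box, the radii $\epsilon=0$ and $\epsilon=\infty$ give linear programs. For $p=2$ and any radius, each single threshold gives a second-order cone representable constraint. It is therefore natural to hope that the same cones describe $\mathcal F$.

**Relevant studies.**

- [Dentcheva and Ruszczyński 2003, 2010] introduce dominance constraints and their robust version. Without ambiguity, a discrete benchmark requires only finitely many thresholds.
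- [Guo et al. 2017], [Mei et al. 2022] and [Peng and Delage 2024] handle robust dominance through sequences of approximations. We know of no earlier result excluding a finite conic formulation of the Wasserstein model.
- [Fawzi 2019], [Averkov 2019] and [Saunderson 2020] show that semidefinite and polynomial cones cannot be assembled from small cones. We use their combinatorial argument.
- [Scheiderer 2018] and [Bodirsky et al. 2022] find convex semialgebraic sets with no semidefinite formulation. Magnifying a small neighborhood to expose an obstruction, as we do in Section 2, is an idea from the former.

**Definition ($k$-Bounded Formulation).** A $k$-bounded formulation of a set is a description of it as
$$\{x:\ \exists u,\ Ax+Bu+e\in\mathcal K_1\times\dots\times\mathcal K_J\},$$
where each $\mathcal K_j$ is a closed convex cone of dimension at most $k$ or a positive semidefinite cone of order at most $k$. The real coefficients and the finite numbers of cones and variables are unrestricted.

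Every second-order cone formulation can be rewritten as a $2$-bounded one. Adding exponential, power and $\ell_q$-norm cones gives $3$-bounded ones.

**Theorem 1 (Cone Size on a Box).** *Let $1<p<\infty$, $k\ge2$, $m=8k+7$ and $n=8k+8$. There exist a box $\Xi\subset\mathbb R^m$, a benchmark $x_0$, distinct points $\xi_1^*,\dots,\xi_n^*\in\Xi$ and $\rho>0$ such that $\mathcal F$ has no $k$-bounded formulation whenever $\hat{\mathbb P}=\sum_{i=1}^n\pi_i\delta_{\hat\xi_i}$ with $\hat\xi_i\in\Xi$ and*
$$\|\hat\xi_i-\xi_i^*\|<\rho,\qquad|\pi_i-1/n|<\rho,\qquad|\epsilon-3/n|<\rho,\qquad0\le\phi<\rho.$$

Thus 23 assets and 24 observations can rule out a second-order cone program. In the worst case, semidefinite blocks must grow at least linearly with the size of the instance.

No exact coincidence in the data is needed. At radius $3/n$, the conclusion holds with positive probability for $n$ independent draws from any distribution with support $\Xi$. It also holds almost surely, for all large $M$, when sampling uniformly from the points $\xi_i^*$.

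Say that a decision rule $\lambda(\cdot)\ge0$ *certifies* $x$ if $D(x,t,\lambda(t))\le\phi$ for all $t\in\bar{\mathcal T}=\{\xi^\top x_0:\xi\in\Xi\}$. Every feasible solution of Peng and Delage's upper bound problem supplies such a rule, of degree at most one on each cell.

**Theorem 2 (Number of Cells).** *The number $\rho$ can be chosen so that every instance in Theorem 1 has a portfolio $\bar x\in\mathcal F$ and a constant $\kappa>0$ with the following property. Let $0\le r\le4k$ and let $\delta>0$ be sufficiently small. Suppose a portfolio within distance $\delta$ of $\bar x$ is certified by a rule that is polynomial of degree at most $r$ on each of $K$ intervals partitioning $\bar{\mathcal T}$. Then*
$$K\ge\kappa\,\delta^{\frac1{4k+2}-\frac1{r+1}}.$$

Peng and Delage obtain linear subproblems by taking $p\in\{1,\infty\}$ and polyhedral sets. The results above concern the other $\ell_p$ norms. The last one keeps their norms and their three standing assumptions, but uses a non-polyhedral support.

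**Theorem 3 (No Semidefinite Formulation).** *For $p\in\{1,\infty\}$ there is an instance with $m=18$, $M=3$ and $\phi=0$ for which $\mathcal F$ is not a projection of a spectrahedron. Its support is compact and is described by linear constraints and one $5\times5$ linear matrix inequality.*

**Outline.** Section 2 gives a criterion for semi-infinite constraints. Sections 3, 4 and 5 prove the three theorems, and Section 6 concludes.

## 2. A Local Obstruction

We show that a constraint which is tight to high order at one threshold forces large cones.

Call a nonnegative matrix *$k$-simple* if it has rank at most $k$, or if its entries are $\operatorname{tr}(A_iB_j)$ for positive semidefinite $k\times k$ matrices $A_i,B_j$. The first lemma is the factorization theorem of [Gouveia et al. 2013], in the form we need.

**Lemma 1 (Factorization).** *Let $F$ have a $k$-bounded formulation with $J$ cones. For finitely many $x_i\in F$ and affine functions $\ell_j\ge0$ on $F$, the matrix $(\ell_j(x_i))$ is a sum of $J+1$ matrices that are $k$-simple.*

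*Proof.* Replace the product cone by its smallest face containing all feasible values of $Ax+Bu+e$. This face is a product of cones of the permitted kinds, and some feasible value lies in its relative interior. Conic duality therefore writes $\ell_j$, on the feasible set, as a nonnegative constant plus the pairing of $Ax+Bu+e$ with a vector in the dual cone. Fix a feasible $u_i$ for each $x_i$. The constant and the $J$ factors give the summands. ∎

The next lemma combines Averkov's Ramsey argument with the closedness of bounded semidefinite rank [Fawzi et al. 2015].

**Lemma 2 (An Indecomposable Matrix).** *For all $k$ and $J$ there is $R$ such that the matrix*
$$H_{W,\tau}=\prod_{\omega\in W}(\tau-\omega)^2,\qquad W\subset\{1,\dots,R\},\ |W|=k,\quad\tau\in\{1,\dots,R\},$$
*is not a limit of sums of $J+1$ matrices that are $k$-simple.*

*Proof.* The $k$-simple matrices form a closed set. This is clear for the rank condition. For entries $\operatorname{tr}(A_WB_\tau)$, restrict to the range of $\sum_\tau B_\tau$ and change basis so that this sum is the identity. Then $\operatorname{tr}A_W$ is a row sum, so all factors stay bounded along a convergent sequence.

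Nonnegative summands of a convergent sum are bounded. It thus suffices to exclude an exact decomposition $H=\sum_jH^j$.

Factor each $H^j$. Let $E_j(\tau)\subset\mathbb R^k$ be the span of its column factor, or the range of that factor in the semidefinite case. Since $H^j_{W,\omega}=0$ for $\omega\in W$,
$$E_j(\tau)\subset\sum_{\omega\in W}E_j(\omega)\quad\Longrightarrow\quad H^j_{W,\tau}=0.$$

For large $R$, Ramsey's theorem gives distinct $\tau_1,\dots,\tau_{k+1}$ such that, for every $j$ and every subset $V$ of these points, $\dim\sum_{\omega\in V}E_j(\omega)$ is a number $d_j(|V|)$ depending only on $|V|$. As $0=d_j(0)\le\dots\le d_j(k+1)\le k$, we have $d_j(l)=d_j(l+1)$ for some $l\le k$. Hence $E_j(\tau_{k+1})\subset\sum_{i\le k}E_j(\tau_i)$ for every $j$. This gives $H_{W,\tau_{k+1}}=0$ for $W=\{\tau_1,\dots,\tau_k\}$, which is false. ∎

**Proposition 1 (High-Order Contact).** *Let $N=4k+2$, and let $\bar x$ be an interior point of a convex set $\mathcal C$. Let $\Psi(x,s)$ be continuous on $\mathcal C\times[0,3]$, concave in $x$, and smooth near $(\bar x,1)$. Assume that:*

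1. *$\Psi(\bar x,s)>0$ for $s\ne1$;*
2. *$\partial_s^j\Psi(\bar x,1)=0$ for $0\le j<N$, and $\partial_s^N\Psi(\bar x,1)>0$;*
3. *the vectors $\nabla_x\partial_s^j\Psi(\bar x,1)$, $0\le j<N$, are linearly independent.*

*Then $F=\{x\in\mathcal C:\Psi(x,s)\ge0\ \forall s\in[0,3]\}$ has no $k$-bounded formulation.*

*Proof.* Suppose it has one with $J$ cones, and take $R$ from Lemma 2. Map $x$ to the Taylor polynomial of degree $N-1$ of $\sigma\mapsto\Psi(x,1+\sigma)$. By conditions 2 and 3, this map vanishes at $\bar x$ and is a submersion there. For small $\eta>0$ and each $W$, there is therefore a point $x_W=\bar x+O(\eta^{2k+1})$ whose Taylor polynomial is
$$Q_W(\sigma)=\eta^{2k+1}\prod_{\omega\in W}(\sigma-\eta\omega)^2.$$

The derivative $\partial_s^N\Psi$ is positive on a fixed neighborhood of $(\bar x,1)$, and $N$ is even. Taylor's formula gives $\Psi(x_W,1+\sigma)\ge Q_W(\sigma)\ge0$ on a fixed interval around $0$. Outside that interval, condition 1 and continuity give positivity for small $\eta$. Thus $x_W\in F$.

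Let $\ell_\tau$ be the linearization of $\Psi(\cdot,1+\eta\tau)$ at $\bar x$. By concavity, $\ell_\tau\ge0$ on $F$. Moreover,
$$\ell_\tau(x_W)=Q_W(\eta\tau)+O(\eta^N)+O(\|x_W-\bar x\|^2)=\eta^{4k+1}H_{W,\tau}+O(\eta^{4k+2}).$$
Divide by $\eta^{4k+1}$ and let $\eta\to0$. Lemmas 1 and 2 now contradict each other. ∎

## 3. Box-Supported Instances

We produce the contact of Proposition 1 from pairs of observations placed on either side of one threshold. When the two members of each pair coincide, their nonlinear contributions cancel in the local formula. After separating them slightly, we tune the portfolio weights to cancel the first $N$ Taylor coefficients.

### 3.1 Construction

Fix $1<p<\infty$ and $k\ge2$, and set
$$q=\frac p{p-1},\quad N=4k+2,\quad n=2N+4,\quad\gamma=\frac1{8N+9},\quad a=8\gamma,\quad c=1-\gamma=(N+1)a.$$
Write $\xi=(v,v',z_0,\dots,z_{2N})$, and take
$$\Xi=[0,3]\times[-4/\gamma,0]\times[0,1]^{2N+1},\qquad Y=\xi^\top x_0=cv+\gamma v'.$$

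We consider only portfolios with no weight on $v'$, since a formulation of $\mathcal F$ restricts to this face of $\mathcal X$. Their returns are
$$X=\xi^\top x=bv+\sum_{j=0}^{2N}y_jz_j.$$
Eliminating $y_0$ identifies the face with a full-dimensional simplex $\mathcal C$ with coordinates $(b,y_1,\dots,y_{2N})$. Put $\alpha=c-b$. Our starting portfolio $x^\circ\in\operatorname{int}\mathcal C$ has
$$b^\circ=Na,\qquad y_i^\circ=y_{N+i}^\circ=\frac{ia}{4N^2}\quad(1\le i\le N),$$
so that $\alpha=a$ at $x^\circ$.

Let $w\ge0$ be small. Let $\sigma_i=1$ for $i\le N$ and $\sigma_i=-1$ for $i>N$. The *nominal data* consist of $\epsilon=3/n$, $\phi=0$ and the following $n$ equally weighted observations. Unlisted coordinates are zero.

| Observation | Coordinates |
|---|---|
| middle, $i=1,\dots,2N$ | $v=1+\sigma_iw$ and $z_i=2w$ |
| low | $v=0$ |
| high | $v=3$ |
| two hedges | $v=3$, with $v'$ chosen so that $Y=\pm c/2$ |

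For $t\le0$ we have $g\le0$, because $X\ge0$. For $t\ge3c=\max Y$, the function $g$ is nonincreasing in $t$. Only thresholds $t=cs$ with $s\in[0,3]$ therefore matter. We apply Proposition 1 to
$$\Psi(x,s)=\phi-L(x,cs).$$

### 3.2 Global bounds

For $0\le y\le\lambda$, define $S(\lambda,y)=(\lambda^q-y^q)^{1/q}$. Hölder's inequality gives
$$S(\lambda,y)|d|+yu\le\lambda\|(d,u)\|,\tag{2}$$
with equality if $y<\lambda$ and $u=|d|\,(y/S(\lambda,y))^{q-1}$. We also use
$$g=\min(t,Y)-\min(t,X)=\max\{\min(0,Y-t),\ \min(t,Y)-X\}.\tag{3}$$

**Lemma 3 (Bounds for One Observation).** *If $\gamma\le\lambda\le\alpha\le b$, then every $\hat\xi\in\Xi$ satisfies*
$$h(\hat\xi)\le(\alpha s-\lambda|s-\hat v|)^+,\tag{4}$$
$$h(\hat\xi)\le\big(\alpha s-y_i\hat z_i-S(\lambda,y_i)|s-\hat v|\big)^+\quad\text{if }y_i\le\lambda,\tag{5}$$
$$h(\hat\xi)\le3c+\gamma\hat v'-\min(t,3b)-S(\lambda,\gamma)(3-\hat v).\tag{6}$$

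*Proof.* Since $Y\le cv$ and $b\ge\alpha$,
$$\min(t,Y)-X\le\alpha s-\alpha|v-s|-y_iz_i.$$
The other term of the maximum in (3) is nonpositive. The triangle inequality now gives (4). Applying (2) to the coordinates $(v,z_i)$ first gives (5).

Next, $\min(t,X)\ge\min(t,3b)-b(3-v)$, so
$$g\le3c+\gamma v'-\min(t,3b)-\alpha(3-v).$$
Applying (2) to $(v,v')$ gives (6). ∎

**Lemma 4 (Slack Away from One Threshold).** *For the nominal data with $w=0$, we have $L(x^\circ,cs)<0$ for all $s\in[0,3]\setminus\{1\}$.*

*Proof.* Suppose $s\le3/2$, and take $\lambda=\max\{\gamma,as/(3-s)\}\le a$. By (4), all observations with $\hat v=3$ have $h\le0$. Together with (6), this bounds the total contribution of the hedges by $-2cs-c(\tfrac12-s)^+$. Use (4) for the remaining observations. Since $2c=(2N+2)a$ and $\lambda(3-s)\le as+(3\gamma-as)^+$,
$$nD\le a(\tfrac38-s)^+-c(\tfrac12-s)^+-2N\min\{as,\lambda|s-1|\}.$$
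The first two terms have a nonpositive sum, which is negative at $s=0$. The last term is negative unless $s\in\{0,1\}$.

Suppose $s\ge3/2$, and take $\lambda=a$. From $g\le(Y-X)^+\le av$ we get $h(\hat\xi)\le a\hat v$. Use this for the middle, low and high observations, and (6) for the hedges. Then
$$nD\le(2N+6)a-3c=(3-N)a<0.\qquad∎$$

### 3.3 Tuning the contact

Fix a compact neighborhood $\mathcal U$ of $(x,s,\lambda)=(x^\circ,1,a/2)$ on which
$$|s-1|\le\tfrac14,\qquad\gamma<\lambda<\alpha<b,\qquad y_0>0,\qquad0<2y_i<\lambda\quad(i\ge1).$$
On $\mathcal U$ we have $c/2<t<3b$ and $y_i\le S(\lambda,y_i)$ for $i\ge1$. Define
$$\Lambda(x,s)=\frac{\alpha s}{3-s},$$
$$\Phi(x,s,w)=(2N+2)(b-b^\circ)s+\sum_{i=1}^{2N}\Big[2wy_i+\big(w-\sigma_i(s-1)\big)S\big(\Lambda(x,s),y_i\big)\Big].$$

Take $\lambda=\Lambda(x,s)$ in (1). Use (4) for the low and high observations, (6) for the hedges, and (5) for the middle observations. For $w<1/6$, the expression inside the positive part in (5) is positive. Also $|s-\hat v_i|\ge w-\sigma_i(s-1)$. Hence the nominal data satisfy
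$$n\Psi(x,s)\ge\Phi(x,s,w)\qquad\text{whenever }(x,s,\Lambda(x,s))\in\mathcal U.\tag{7}$$

**Lemma 5 (Contact of Order $N$).** *There is an analytic curve $x(w)$ with $x(0)=x^\circ$ such that*
$$\Phi(x(w),s,w)=w(s-1)^NG(s,w),$$
*where $G$ is analytic near $(1,0)$ and $G(1,w)=1$. For small $w$, the vectors $\nabla_x\partial_s^j\Phi(x(w),1,w)$, $0\le j\le N$, are linearly independent.*

*Proof.* The function $\Phi$ is analytic near $(x^\circ,1,0)$. Its terms $i$ and $N+i$ cancel when $w=0$ and $y=y^\circ$, whatever the value of $b$. Thus $\Phi(x^\circ,s,0)=0$ for all $s$ near $1$. At these points,
$$\partial_b\Phi=(2N+2)s,\qquad\partial_{y_i}\Phi=(s-1)\,y_i^{q-1}(\Lambda^q-y_i^q)^{-1/p}\quad(1\le i\le N).$$

Suppose a linear combination of these $N+1$ functions has zero derivatives of orders $0,\dots,N$ at $s=1$. Evaluating at $1$ removes the first function. Divide by $s-1$ and use $\zeta=\Lambda^q$ as a local coordinate, which is allowed because $\partial_s\Lambda>0$. We obtain a function $\sum_i\beta_i(\zeta-y_i^q)^{-1/p}$ whose derivatives of orders $0,\dots,N-1$ vanish at $\zeta_0=(a/2)^q$. That is,
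$$\sum_{i=1}^N\beta_i(\zeta_0-y_i^q)^{-1/p-j}=0,\qquad0\le j<N.$$
This is a Vandermonde system with distinct nodes, so $\beta=0$.

The implicit function theorem therefore gives analytic functions $b(w),y_1(w),\dots,y_N(w)$ for which the Taylor polynomial of degree $N$ of $\Phi$ at $s=1$ is $w(s-1)^N$. The resulting analytic function of $(s,w)$ vanishes identically at $w=0$, which gives the factorization. Linear independence persists by continuity. ∎

Choose $\rho_0>0$ so that, for $|s-1|\le\rho_0$ and all small $w$, we have $G(s,w)>0$ and $(x(w),s,\Lambda)\in\operatorname{int}\mathcal U$. For small $w>0$, inequality (7) gives $\Psi(x(w),s)>0$ when $0<|s-1|\le\rho_0$. Lemma 4 and continuity give the same conclusion when $|s-1|\ge\rho_0$.

Fix such a $w<1/(4N)$ from now on, and let $\xi_1^*,\dots,\xi_n^*$ be the nominal observations. Condition 1 of Proposition 1 holds at $x(w)$.

### 3.4 The exact local formula

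Let $d(\hat\xi,s)$ be the distance from $\hat\xi$ to $(s,0,\dots,0)$. Let $d_i(\hat\xi,s)$ be the same distance with the coordinate $z_i$ omitted.

**Lemma 6 (Worst Cases near the Contact).** *For observations in $\Xi$ sufficiently close to the nominal ones, and all $(x,s,\lambda)\in\mathcal U$ with $|s-1|\le w/2$,*
$$h(\hat\xi)=\begin{cases}\alpha s-y_i\hat z_i-S(\lambda,y_i)\,d_i(\hat\xi,s)&\text{(middle }i\text{)},\\ \alpha s-\lambda d(\hat\xi,s)&\text{(low)},\\ (\alpha s-\lambda d(\hat\xi,s))^+&\text{(high)},\\ 3c+\gamma\hat v'-t-S(\lambda,\gamma)(3-\hat v)&\text{(hedge)}.\end{cases}$$

*Proof.* For a hedge, move $v$ to $3$ and increase $v'$ by $(3-\hat v)(\gamma/S(\lambda,\gamma))^{q-1}$. The resulting point lies in $\Xi$ and has $Y<t\le X$. It attains (6).

For the other observations, we maximize the concave function
$$\min(t,Y)-X-\lambda\|\xi-\hat\xi\|.\tag{8}$$
For the low and high observations, our candidate is $\tilde\xi=(s,0,\dots,0)$. For middle observation $i$, change its coordinate $z_i$ to
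$$\tilde z_i=\hat z_i-d_i(\hat\xi,s)\,\big(y_i/S(\lambda,y_i)\big)^{q-1}.$$
This lies in $(0,1)$, since nominally $\hat z_i=2w$ and $d_i\le3w/2$.

Let $\nu$ be the gradient of $\lambda\|\cdot-\hat\xi\|$ at $\tilde\xi$. Since $Y=t$ there, $\mu x_0-x-\nu$ is a supergradient of (8) for every $\mu\in[0,1]$. Choose $\mu=(b+\nu_v)/c$. As $|\nu_v|\le\lambda<\alpha$, this number lies between $(b-\alpha)/c>0$ and $1$.

The $v$-component of the supergradient is then zero. For middle observation $i$, the $z_i$-component is also zero, because our choice of $\tilde z_i$ gives $\nu_{z_i}=-y_i$.

All other components of $\nu$ vanish for the nominal observations. They stay uniformly small for nearby observations, since $p>1$ and $|s-\hat v|\ge w/4$. The supergradient is consequently positive in $v'$, which is at its upper bound, and negative in the remaining $z_j$, which are at their lower bounds. Hence $\tilde\xi$ maximizes (8).

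Its value is the expression in the statement, before taking the positive part in the high case. For the middle and low observations this value is positive, so the other term in (3) is irrelevant. For the high observation, the other term contributes exactly zero. ∎

*Proof of Theorem 1.* Consider $(x,s)$ in a small fixed neighborhood of $(x(w),1)$. By Lemma 6, the convex function $D(x,cs,\cdot)$ has a kink at
$$\lambda^*(x,s)=\alpha s/d(\hat\xi_{\rm high},s).$$
For the nominal data, $\lambda^*=\Lambda$. The left and right derivatives of $nD$ there are $-\Gamma$ and $3-s-\Gamma$, where
$$\Gamma=\sum_{i=1}^{2N}|s-\hat v_i|\big(\Lambda/S(\Lambda,y_i)\big)^{q-1}\in[2Nw,4Nw]\subset(0,1).$$
These derivatives have strictly opposite signs, and this persists for nearby atoms, weights and radii. By convexity, $\lambda^*$ is the minimizer, and for some $\theta>0$,
$$D(x,cs,\lambda)\ge L(x,cs)+\theta\,|\lambda-\lambda^*(x,s)|\qquad\forall\lambda\ge0.\tag{9}$$

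Each distance in Lemma 6 has the form $(|s-\hat v|^p+\text{constant})^{1/p}$, with $s$ bounded away from $\hat v$. Substituting $\lambda^*$ therefore shows that $\Psi$ is smooth on our neighborhood. All derivatives of $\Psi$ and $\lambda^*$ depend continuously on the data.

For the nominal data, this substitution gives $n\Psi=\Phi$. Lemma 5 then yields conditions 2 and 3 at $x(w)$.

For nearby data, the implicit function theorem with continuous parameters gives $\bar x$ near $x(w)$ that satisfies the $N$ equations in condition 2. Condition 3 persists, and $\partial_s^N\Psi$ stays positive on a fixed neighborhood. Taylor's formula gives condition 1 near $s=1$, and continuity gives it elsewhere. Proposition 1 completes the proof. ∎

## 4. Limits of Partition-Based Schemes

*Proof of Theorem 2.* All positive-order derivatives of $\Lambda$ in $s$ are positive near $s=1$. Decrease $\rho$ so that the derivatives of $\lambda^*(\bar x,\cdot)$ of orders $1,\dots,N-1$ are positive there too.

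Suppose $\lambda(\cdot)$ certifies a portfolio within distance $\delta$ of $\bar x$. The function $D$ is Lipschitz in $x$, uniformly in $t$ and $\lambda$, so
$$D(\bar x,cs,\lambda(cs))\le\phi+O(\delta).$$
On the interval $I=\{s:|s-1|\le\delta^{1/N}\}$, condition 2 gives $L(\bar x,cs)\ge\phi-O(\delta)$. By (9),
$$|\lambda(cs)-\lambda^*(\bar x,s)|=O(\delta)\qquad(s\in I).$$

Suppose a cell meets $I$ in an interval of length $\ell>0$ in the variable $s$. Take a finite difference of order $r+1$ inside it, with step $\ell/(r+3)$. This difference is zero for the decision rule, and at least a positive constant times $\ell^{r+1}$ for $\lambda^*$. Thus $\ell=O(\delta^{1/(r+1)})$. The cells must cover $I$, whose length is $2\delta^{1/N}$, and the bound follows. ∎

In particular, no finite partition with linear decision rules certifies $\bar x$ itself, however its breakpoints are chosen.

## 5. A Non-Polyhedral Support

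A symmetric matrix $Q$ is *copositive* if $u^\top Qu\ge0$ for all $u\ge0$. A matrix is *completely positive* if it is a sum of matrices $uu^\top$ with $u\ge0$. We use three known facts.

- Every entrywise nonnegative positive semidefinite $4\times4$ matrix is completely positive [Maxfield and Minc 1962].
- The cone of $5\times5$ copositive matrices is not a projected spectrahedron [Bodirsky et al. 2022].
- Affine preimages and closed conic hulls of projected spectrahedra are projected spectrahedra [Netzer and Plaumann 2023].

Define
$$\mathcal Z=\{Z\in\mathbb S^5:Z\succeq0,\ Z\ge0,\ \mathbf1^\top Z\mathbf1=1\},\qquad\tau_Z=(Z\mathbf1)_1,\qquad Y_Z=1+\tau_Z\in[1,2].$$
Let $z(Z)\in\mathbb R^{15}$ list the entries $Z_{ii}$ and $2Z_{ij}$, $i<j$, which sum to one. In $\mathbb R^{18}$, put
$$\xi(Z)=(Y_Z,Y_Z,z(Z),0),\qquad\xi^+=(2,33,2,\dots,2),\qquad\xi^-=(0,-10^4,2,\dots,2).$$

Let $\Xi$ be the convex hull of these points. Each of its points has the form
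$$\xi=\omega\,\xi(Z)+\omega_+\xi^++\omega_-\xi^-\tag{10}$$
with convex weights. The triple $(\omega_+,\omega_-,\omega Z)$ can be recovered affinely from $\xi$, so $\Xi$ has the description claimed in Theorem 3.

The benchmark is the first asset, and the observations are $\xi^+,\xi^+,\xi^-$. Put $\chi=2$ if $p=1$ and $\chi=1$ if $p=\infty$, and take $\epsilon=11\chi$. In both cases,
$$\|\xi^+-\xi(Z)\|=\chi(33-Y_Z).$$
For $\Theta\in\mathbb S^5$, let $x(\Theta)$ place the weights $\Theta_{ij}$, $i\le j$, on the fifteen $z$-assets and the remaining weight on the last asset.

**Proposition 2 (Reduction to a Quadratic Inequality).** *If $x(\Theta)\in\mathcal X$, then $x(\Theta)\in\mathcal F$ if and only if $\langle\Theta,Z\rangle\ge Y_Z^2/33$ for all $Z\in\mathcal Z$.*

*Proof.* For necessity, move mass $11/(33-Y_Z)<2/3$ from $\xi^+$ to $\xi(Z)$. This costs $\epsilon$. Dominance at $t=Y_Z$ requires
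$$\frac{11}{33-Y_Z}\big(Y_Z-\langle\Theta,Z\rangle\big)\le\frac{Y_Z}3,$$
which is the stated inequality.

For sufficiency, let $X$ and $Y$ be the portfolio and benchmark returns at the point (10). Then $X\ge2(1-\omega)+\omega Y_Z^2/33\ge1/33$ and $Y\le2$. Only $t\in[1/33,2]$ needs checking. Take $\lambda=t/(33\chi)$, so that $\lambda\epsilon=t/3$.

We have
$$\min(t,Y)\le2(1-\omega)+\omega\min(t,Y_Z),\qquad\min(t,Y_Z)\le(1-Y_Z/33)\,t+Y_Z^2/33.$$
It follows that
$$\min(t,Y)-X\le\omega t(1-Y_Z/33)\le\lambda\|\xi-\xi^+\|.$$
The last step uses $\xi^+-\xi\ge\omega(\xi^+-\xi(Z))\ge0$. By (3), $h(\xi^+)\le0$.

Next, comparing second coordinates and using $10^4\lambda\ge4$,
$$g+t\le Y+(t-X)^+\le4(1-\omega_-)\le\lambda\|\xi-\xi^-\|.$$
Thus $h(\xi^-)\le-t$, and $D\le t/3-t/3=0$. ∎

*Proof of Theorem 3.* Let $\bar\Theta=(\mathbf1+e_1)(\mathbf1+e_1)^\top/33$. Its fifteen weights are positive and sum to $22/33$, so $x(\Theta)\in\mathcal X$ for $\Theta$ near $\bar\Theta$. Moreover,
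$$33\langle\bar\Theta,Z\rangle-Y_Z^2=Z_{11}-\tau_Z^2=(e_1-\tau_Z\mathbf1)^\top Z(e_1-\tau_Z\mathbf1)=:\Delta(Z)\ge0.$$
Let $\mathcal Q=\{Q:x(\bar\Theta+Q)\in\mathcal F\}$. For $u$ in the unit simplex, $\Delta(uu^\top)=0$. Proposition 2 therefore shows that every $Q\in\mathcal Q$ is copositive.

Conversely, every $Z\in\mathcal Z$ with $\Delta(Z)=0$ is completely positive. If $\tau_Z=1$, then $Z=e_1e_1^\top$. Otherwise, $Z(e_1-\tau_Z\mathbf1)=0$ makes the first column a nonnegative combination of the others. Then $Z=BZ'B^\top$, where $B\ge0$ and $Z'$ is the trailing $4\times4$ block, which is completely positive.

Now let $Q$ be strictly copositive. On the compact set $\{Z\in\mathcal Z:\langle Q,Z\rangle\le0\}$, the function $\Delta$ is bounded away from zero. Proposition 2 gives $\eta Q\in\mathcal Q$ for small $\eta>0$.

The closed conic hull of $\mathcal Q$ is thus the $5\times5$ copositive cone. Hence $\mathcal F$ is not a projected spectrahedron. ∎

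## 6. Concluding Remarks

- For $1<p<\infty$, no fixed finite list of cones describes all box-supported instances, although three-dimensional cones describe each individual threshold.
- The bounds concern descriptions of the feasible set and certificates of feasibility. They do not assert that optimizing a given objective to a tolerance is hard.
- We make no claim about instances in which both the norm and the support are polyhedral.
- We leave open whether Euclidean instances on a box always have a semidefinite formulation once large blocks are allowed.

## Bibliography

Averkov, G. (2019). Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3(1).

Bodirsky, M., Kummer, M., Thom, A. (2022). Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

Dentcheva, D., Ruszczyński, A. (2003). Optimization with stochastic dominance constraints. *SIAM J. Optim.* 14(2).

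Dentcheva, D., Ruszczyński, A. (2010). Robust stochastic dominance and its application to risk-averse optimization. *Math. Program.* 123.

Fawzi, H. (2019). On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175.

Fawzi, H., Gouveia, J., Parrilo, P. A., Robinson, R. Z., Thomas, R. R. (2015). Positive semidefinite rank. *Math. Program.* 153.

Gao, R., Kleywegt, A. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48(2).

Gouveia, J., Parrilo, P. A., Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38(2).

Guo, S., Xu, H., Zhang, L. (2017). Probability approximation schemes for stochastic programs with distributionally robust second-order dominance constraints. *Optim. Methods Softw.* 32(4).

Maxfield, J. E., Minc, H. (1962). On the matrix equation $X'X=A$. *Proc. Edinburgh Math. Soc.* 13.

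Mei, Y., Liu, J., Chen, Z. (2022). Distributionally robust second-order stochastic dominance constrained optimization with Wasserstein ball. *SIAM J. Optim.* 32(2).

Mohajerin Esfahani, P., Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171.

Netzer, T., Plaumann, D. (2023). *Geometry of Linear Matrix Inequalities*. Birkhäuser.

Peng, C., Delage, E. (2024). Data-driven optimization with distributionally robust second order stochastic dominance constraints. *Oper. Res.* 72(3), 1298–1316.

Saunderson, J. (2020). Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* 30(1).

Scheiderer, C. (2018). Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2(1).
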